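\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage{algorithmic, algorithm}
\usepackage{enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\ts}{\tau_\star}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Handshakes for Decentralized Optimization in Arbitrary Directed Networks with Delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study decentralized optimization in directed networks with delays, where a transmitter does not know who hears it.
Methods for this setting replace the missing feedback with a table that has one entry for each of the $N$ nodes.
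We propose an algorithm with which the nodes build the feedback themselves, using their in-degrees and broadcasts of $O(\log N)$ bits.
Let $\ts$ be the time needed to acknowledge every link by the best protocol that knows the topology, suffers no delays, and may use network coding.
We prove that on every strongly connected graph, with unknown delays of at most $B$ rounds, our algorithm acknowledges every link in $B\operatorname{poly}(\ts)N^{o(1)}$ rounds.
No assumption on expansion, mixing time or diameter is needed.
Any method for undirected networks can therefore run on a directed one with this overhead.
After a warm-up, Stochastic Gradient Descent (SGD) attains the optimal non-convex rate with one vector per message.
\end{abstract}

\section{Introduction}
Sensors, robots and learning devices often have to fit a common model without a server.
Each of $N$ nodes holds a cost $f_n:\R^d\to\R$, and messages travel along the links of a graph $G$.
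The nodes seek to minimize
\begin{equation}\label{eq:objective}
f(x)\coloneqq\frac1N\sum_{n=1}^N f_n(x).
\end{equation}
The available methods depend on the feedback that a transmitter receives.
Two-way links allow doubly stochastic gossip \cite{nedic}.
One-way links with known out-degrees allow Push-Sum \cite{kempe}.
With neither, deterministic anonymous nodes cannot even compute an average \cite{hendrickx}.

Ortega and Jafarkhani \cite{dtgo,dtgo2} treat networks whose links are delayed and are set up without any handshake.
In the warm-up of their algorithm, DT-GO, nodes gossip dictionaries indexed by identifiers and learn the weights that remove the bias of row-stochastic averaging.
A dictionary has $N$ entries.
Vectors of the same length are exchanged by earlier row-stochastic methods \cite{mai,xi} and by the most recent ones \cite{liang,pulm}.
On some graphs such a cost is unavoidable: Kuhn and Oshman \cite{kuhn} show that counting the nodes with $O(\log N)$-bit messages takes $\Omega(N/\log N)$ rounds on graphs of diameter two.

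There are two possible reasons why feedback is expensive.
The graph may lack the capacity to carry it.
Alternatively, the capacity may exist, but the nodes may be unable to find it, because they never learn where their messages went.
In this paper, we show that the second reason costs at most a polynomial in the first, times $N^{o(1)}$.
This holds separately on every directed graph (Theorem~\ref{th:main}).
In particular, if a designer who knows $G$ can acknowledge all links in $N^{o(1)}$ rounds, then so can nodes that know only their in-degrees.
Our algorithm, DT-HS (Delay Tolerant HandShake), then provides out-degrees, the weights of DT-GO, and shortest-delay aggregation trees, all without dictionaries.

The closest results concern two-way networks.
There, routes can be found in nearly the mixing time \cite{gks,gl}, and Haeupler, R\"acke and Ghaffari \cite{hrg} obtain subpolynomial time on every network that permits it.
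Cycle covers of low congestion \cite{parter} and the effect of coding on completion times \cite{hwz} have also been studied there.
These distributed algorithms send messages back along the links that they explore, which is the operation we have to construct.
To our knowledge, no comparable guarantee was known for general one-way networks.

We borrow several tools: path sampling from \cite{lpp}, the cut-matching game from \cite{krv,louis}, the splicing of random walks from \cite{gl}, random intermediate destinations from \cite{valiant}, the detection of separators on a sample from \cite{feige}, and directed balls of random radius from \cite{pachocki}.
Our contribution is a way to bootstrap them without feedback, and a decomposition that uses forward searches only and removes the need for expansion.

\section{Setup and proposed algorithm}
\subsection{Problem setup}
Let $G=(V,E)$ be strongly connected, with $N\ge2$ nodes and no self-loops.
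A link $(u,v)$ means that $v$ hears $u$.
Nodes start together and have private randomness and distinct identifiers of a known length $O(\log N)$.
Each knows its in-degree and nothing else about $G$.
In a round, a node may broadcast one message of $O(\log N)$ bits.
Each listener receives it between $1$ and $B$ rounds later.
The delays may vary arbitrarily, and $B$ is unknown.
Local computation is not counted.

Fix $w=\Theta(\log N)$ so that $2^w\ge N^2$ and all nodes and links have distinct $w$-bit names.
A \emph{word} has $w$ bits.
Put
\[
Z\coloneqq2^{\lceil\sqrt{w\log_2w}\,\rceil},
\]
and let $\tO$ hide factors $Z^{O(1)}=N^{o(1)}$.
By padding names, we assume that $w$ exceeds a large constant, so that $Z$ dominates every fixed power of $w$ below.
An event is \emph{negligible} if its probability is $2^{-\omega(w)}$.
We will meet $2^{O(w)}$ such events, and we exclude them as they appear.

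Distances count hops.
A \emph{route} is a directed walk, possibly with pauses, written as a list of names.
Its first node can send a packet along it by attaching the list.
The \emph{load} of a family of routes is the largest number of times that one node appears in it.

We first describe the algorithm in \emph{phases}.
In a phase, every node broadcasts a string, and all strings arrive before the next phase begins.

\subsection{Decentralized handshakes}
\begin{definition}[Handshake time]\label{def:handshake}
In a \emph{handshake}, for every link $(u,v)$, Node $v$ holds a message that Node $u$ must output.
Consider protocols designed for $G$, with unit delays, one word per broadcast, shared randomness and arbitrary coding.
The \emph{handshake time} $\ts$ is the least number of rounds in which such a protocol completes a handshake of one-bit messages with probability at least $2/3$.
\end{definition}

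One handshake tells every node who its listeners are, and repeated handshakes make every link two-way.
A handshake also multiplies a vector by $W^\top$, where $W$ is a row-stochastic gossip matrix with stationary distribution $\pi$.
Since $(W^\top)^t\mathbf1\to N\pi$, this gives the correction weights $1/(N\pi_n)$ of \cite{dtgo} using one scalar per link and iteration.

\begin{definition}[Returnable links]
A \emph{return route} for a link $(u,v)$ is a route from $v$ to $u$.
A set $E_0\subseteq E$ is \emph{$(C,h)$-returnable} if its links have return routes of length at most $h$ whose load is at most $C$.
\end{definition}

Simple routes suffice, so we may assume $C\le N^2$ and $h\le N$.
Two-way networks of bounded degree have constant $C$ and $h$.
Directed expanders of bounded degree have polylogarithmic $C$ and $h$ by standard flow arguments \cite{leighton}, although flooding for $h$ hops then reaches all nodes.
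Loads add under unions.
Thus $C$ and $h$ stay polylogarithmic when such pieces are glued in any pattern with bounded overlap, even if the result mixes very slowly.

\subsection{Algorithm design}
DT-HS receives guesses $C,h\le2^w$ and a set $E_0$ of links marked by their receivers.
For each $(u,v)\in E_0$, we add a virtual node $t$, called a \emph{terminal}, with links $(u,t)$ and $(t,v)$.
The original link is kept.
Node $v$ simulates $t$ without any extra broadcast.
Call the extended graph $G^+$.

A terminal is \emph{resolved} once it knows a closed route that leaves it and comes back.
Such a route leaves through $v$ and returns through $u$, so dropping its virtual nodes gives $v$ a return route.
If $E_0$ is $(C,h)$-returnable, every terminal lies on a \emph{reference cycle} of length at most $g\coloneqq h+2$, and no node lies on more than $C$ of these cycles.
We fix them for the analysis; the nodes do not know them.

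A terminal can resolve itself by flooding, but a node can relay only a few floods.
We therefore shrink a working graph $H\subseteq G^+$ until every node is near few active terminals, while keeping most reference cycles intact.
A node is removed from $H$ by no longer taking part, and a link is removed by its receiver ignoring it.
Let $k\ge0$ be the least integer with $2^w/Z^k<Z^8$, and set
\[
M_i\coloneqq\frac{2^w}{Z^i},\quad R_i\coloneqq gZ^3(12w)^{k-i},\quad K\coloneqq CR_0Z^{20}.
\]
Since $k\le w/\log_2Z$, we have $R_0=\tO(h)$ and $K=\tO(Ch)$.
Alg.~\ref{alg:main} maintains the following invariant at scale $i$:
\begin{equation}\label{eq:inv}
\begin{gathered}
\text{every node of $H$ is reached within $R_i$ hops}\\
\text{from at most $M_i$ active terminals.}
\end{gathered}
\end{equation}
Terminals that reach a common node, but not each other, are separated by the splitting step.
Large groups that reach each other are handled by \textsc{Grow}, which either resolves many terminals or exposes a small bottleneck.

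\begin{algorithm}[t]
\caption{DT-HS with guesses $C,h$}\label{alg:main}
\begin{algorithmic}[1]
\FOR{$w^2$ passes}
\STATE $H\gets G^+$. Activate all unresolved terminals.
\FOR{scales $i=0,\ldots,k-1$}
\STATE $M\gets M_i$, $r\gets R_{i+1}$, $p\gets4Z^2/M$.
\FOR{$Z^{15}$ iterations}
\STATE Each active terminal becomes a \emph{seed} with probability $p$. A seed floods $H$ for $R_i=12wr$ hops. The nodes reached form its \emph{territory}.
\STATE Run \textsc{Grow}$(s)$ for all seeds $s$, independently and in parallel, each in its own territory.
\STATE Remove from $H$ all nodes saturated in these runs. Deactivate removed or resolved terminals.
\ENDFOR
\STATE \emph{Split:} each active terminal becomes a \emph{center} with probability $p$. A center floods $H$ for a number of hops uniform in $\{r+1,\ldots,2r\}$. Remove every link whose ends hear different sets of centers.
\ENDFOR
\STATE Each active terminal floods $H$ for $g$ hops, recording the route. It is resolved if its flood returns.
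\ENDFOR
\end{algorithmic}
\end{algorithm}

\textsc{Grow}, shown in Alg.~\ref{alg:grow}, turns sampled terminals into a parallel computer, which then organizes a sample twice as dense.

\begin{definition}[Core]
A \emph{core} consists of processors indexed by $\{0,1\}^q$, for some $q\le w$.
Each is hosted by a terminal, with at most two per terminal, and knows a route to the host of each of its hypercube neighbors.
These routes have length $\tO(h)$ and load $\tO(Ch^2)$.
\end{definition}

A \emph{record} is a string of $\tO(h)$ words.
A hypercube with $\tO(1)$ records per processor can sort them, compute prefix sums, and look records up by key in $\tO(1)$ steps \cite{batcher,nassimi}.
On a core, one such step takes $\tO(h)$ phases of $\tO(Ch^3)$ words.

\begin{algorithm}[t]
\caption{\textsc{Grow}$(s)$}\label{alg:grow}
\begin{algorithmic}[1]
\STATE Let the core be a single processor hosted by $s$.
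\FOR{stages $m=Z^8,2Z^8,4Z^8,\ldots,M$}
\STATE Sample each active terminal of the territory independently with probability $m/M$.
\STATE \emph{Attach:} call \textsc{Paths} with $\ell=8r$. Each host of the core holds $Z^9$ entries and $Z^9$ exits. Layer $4r$ has no slots, but one vertex for each sampled terminal. A terminal is \emph{attached} if this vertex lies on an accepted path.
\STATE \emph{Rebuild:} replace the core by one hosted by attached terminals, as in Proposition~\ref{prop:rebuild}. Quit if fewer than two terminals are attached or become hosts.
\ENDFOR
\STATE Resolve each host by the routes to and from a hypercube neighbor that has a different host.
\end{algorithmic}
\end{algorithm}

The subroutine \textsc{Paths} works on a graph with layers $0,\ldots,\ell$.
Each vertex is held by a node of the territory.
It is joined to all vertices of the next layer that are held by the same node or by an out-neighbor in $H$.
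The first and last layers consist of \emph{entries} and \emph{exits}.
Unless stated otherwise, every node holds $K$ vertices, called \emph{slots}, in each other layer.

A \emph{path} runs from an entry to an exit, and so describes a route.
All vertices are \emph{live} at the start of a call, and a path is live if all its vertices are.
A call makes $Z\ell$ trials, each with three steps.
\begin{enumerate}[(i)]
\item Layer by layer, each vertex $x$ computes the number $c(x)$ of live partial paths from the entries to $x$.
If $c(x)>0$ and $x$ is not an entry, it points to one predecessor, choosing $x'$ with probability $c(x')/c(x)$.
Each vertex broadcasts its count and the partial path given by the pointers.
\item Each exit $y$ with $c(y)>0$ draws an exponential \emph{priority} of rate $c(y)$ and reports it, with its path, to the core.
For each entry, the core \emph{accepts} the reported path of smallest priority that starts there, if any, and hands it to the entry's holder.
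\item Each accepted path is sent along itself, and its vertices die.
\end{enumerate}
A node is \emph{saturated} if all its slots in some layer die.

Only step (ii) needs feedback, and the core supplies it.
For this reason, the attach step searches for round trips that start and end in the core.
The two halves of an accepted round trip connect a new terminal to the core in both directions.

\subsection{Incorporating delays}\label{sec:delays}
Every subroutine is allotted a number of phases that depends only on $w$, $C$ and $h$.
To run a phase, a node sends its string word by word, tagged with its name, the phase, the position and an end marker.
It moves on when the number of complete strings received for that phase equals its in-degree.
If strings have at most $b$ words, induction shows that all nodes finish phase $j$ by round $j(B+b)$.
The delays have no effect on the outcome.

To dispense with the guesses, nodes run one instance for every pair of powers of two $C,h\le2^w$, and serve the instances in turn.
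This costs a factor $O(w^2)$.

\section{Performance bounds and proof of convergence}
We begin by counting phases.
We then account for delays and compare DT-HS with the best protocol for $G$.
The convergence rate comes last.

\subsection{Case without delays}
Two propositions describe the subroutines of \textsc{Grow}.

\begin{proposition}\label{prop:paths}
Consider a call of \textsc{Paths} with $\ell\le R_0$.
Suppose that the entries and exits are held, at most $Z^9$ of each per node, by hosts of the core or by terminals attached to it.
Then the call takes $\tO(h^2)$ phases of $\tO(Ch^3)$ words.
The accepted paths are vertex-disjoint, and their routes have load $\tO(Ch^2)$.
Except with negligible probability, no live path remains.
\end{proposition}
\begin{IEEEproof}
Two pointer paths that meet have the same entry, and later trials avoid dead vertices.
Hence the accepted paths are disjoint, and their load is at most $(\ell+1)K=\tO(Ch^2)$.

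There are at most $(2^wK)^{\ell+1}=2^{O(w\ell)}$ paths, so a count fits in a record.
Priorities are sent with $Z$ significant bits, which changes a comparison only with negligible probability.
An attached terminal exchanges records with the core along the halves of its round trip.
Each host is an end of at most $2Z^9$ such halves, so step (ii) involves $\tO(1)$ records per processor.
A trial therefore takes $\tO(h)$ phases of $\tO(Ch^3)$ words.

For the last claim, we adapt the argument of \cite{lpp}.
Join two live paths by a \emph{conflict} if they share a vertex.
Give each live path an independent exponential label of rate one.
We use the following result \cite{metivier}: if the vertices of a graph receive i.i.d.\ continuous labels, and all local minima are deleted with their neighbors, then in expectation at most half of the edges survive.
We couple a trial with the labels so that every local minimum is accepted.

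For an exit $y$, let $P_y$ be the path of smallest label that ends at $y$, and take that label as its priority.
The priorities have the correct law.
Given the priorities, the paths $P_y$ are independent, and each is uniform among the live paths to its exit.
Read backward, each moves from $x$ to $x'$ with probability $c(x')/c(x)$.

Process the exits by increasing priority.
Reveal $P_y$ backward and set pointers along it, until reaching an entry or a vertex whose pointer is already set.
Finally, draw all missing pointers independently.
Every pointer is a fresh draw from its correct law, so this is a valid trial.

A local minimum equals $P_y$ for its exit $y$, and it is disjoint from $P_{y'}$ for all earlier exits $y'$.
The pointer paths of earlier exits lie in the union of these $P_{y'}$.
Thus $y$ reports $P_y$, no earlier exit reports the same entry, and $P_y$ is accepted.

The expected number of conflicts therefore halves in every trial.
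After $Z\ell-1$ trials none remains, except with negligible probability.
The last trial accepts all remaining paths.
\end{IEEEproof}

\begin{proposition}\label{prop:rebuild}
Let $X$ be the set of attached terminals, with $|X|\ge2$.
The core can build a new core using $\tO(1)$ hypercube steps and exchanges with $X$, and $2Z$ calls of \textsc{Paths} with $\ell=8wr$, such that:
\begin{enumerate}[(i)]
\item Each call has at most $|X|$ entries and equally many exits. They are held by members of $X$, at most two per member.
\item If the calls leave $\nu$ entries unused in total, the new core is hosted by all but at most $4Z^4\nu$ members of $X$.
\item The bounds on the length and load of the new routes do not depend on the old core.
\end{enumerate}
The construction fails with negligible probability.
\end{proposition}
\begin{IEEEproof}
Let $n=2^q$ be the least power of two with $n\ge|X|$.
Give each member of $X$ one or two of the \emph{addresses} $\{0,1\}^q$.
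The old core has at least $|X|/Z^9$ processors.
Apart from the calls of \textsc{Paths}, all steps below are sorts, prefix sums and lookups on $\tO(n)$ records stored in the old core.

\emph{Step 1: a mixing overlay} (following \cite{krv,louis}).
We construct permutations $\varphi_1,\ldots,\varphi_Z$ of the addresses.
At step $j$, the \emph{lazy walk} moves from $x$ to $\varphi_j(x)$ with probability $1/2$, and otherwise stays.
We call the move $(j,x)$ an \emph{overlay edge}.

Given the first $j-1$ permutations, let $A_{xy}$ be the probability that $j-1$ steps lead from $y$ to $x$.
The matrix $A$ is doubly stochastic.
The core draws a uniform $\xi\in\{\pm1\}^n$, computes $A\xi$ by $j-1$ averaging steps, and splits the addresses into equal halves at a median of $A\xi$.
It calls \textsc{Paths} from each half to the other, with one entry or exit per address.
The accepted paths define part of $\varphi_j$ and provide routes for those overlay edges.
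The unused entries and exits of each call are paired arbitrarily by \emph{fake} edges, which have no route.

Let $a_x$ be row $x$ of $A$ minus $\mathbf1/n$.
Put $\Phi=\sum_x\norm{a_x}^2$ and $z_x=\langle a_x,\xi\rangle$.
Appending $\varphi_j$ lowers $\Phi$ by $\frac14\sum_x\norm{a_x-a_{\varphi_j(x)}}^2$.
The $z_x$ sum to zero, and $\varphi_j$ crosses their median $\mu$, so
\[
\sum_x(z_x-z_{\varphi_j(x)})^2\ge2\sum_x(z_x-\mu)^2\ge2\sum_xz_x^2 .
\]
Let $\vartheta=2\ln(4n^3)$.
By Hoeffding's inequality, with probability at least $1-1/(2n)$, all pairs satisfy $(z_x-z_y)^2\le\vartheta\norm{a_x-a_y}^2$.
The sum $\sum_xz_x^2$ has mean $\Phi$ and never exceeds $n\Phi$, so this event contributes at least $\Phi/2$ to its mean.
Hence the expected decrease is at least $\Phi/(4\vartheta)$.
After $Z$ permutations, $\mathbb E\,\Phi\le ne^{-Z/(4\vartheta)}$.
Up to a negligible event, we may thus treat the ends of $\tO(n)$ independent lazy walks as independent and uniform.

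\emph{Step 2: hypercube edges} (adapting \cite{gl}).
A \emph{$j$-block} consists of all addresses with a given prefix of $\min(j\log_2Z,q)$ bits.
For a permutation $\psi$ and $b\ge Z^2$, a \emph{$(j,\psi,b)$-bundle} has $b$ overlay walks from every address $x$.
Their ends are uniform in the $j$-block of $\psi(x)$, and all ends are independent.
Lazy walks provide bundles with $j=0$.

To build a $(j+1,\psi,b)$-bundle, take a $(j,\psi,b)$-bundle and an independent $(j,\mathrm{id},3b)$-bundle.
Consider a walk of the first bundle, from $x$ to $y$.
Extend it by an unused walk of the second bundle that starts at $y$ and ends in the $(j+1)$-block of $\psi(x)$.

Suppose a $j$-block has $\beta\le Z$ sub-blocks.
For given $y$ and a sub-block of its block, demand and supply are binomial, with means $b/\beta\ge Z$ and $3b/\beta$.
By Chernoff bounds, a shortage is negligible.
We pair the walks using only their indices, the ends of the first bundle, and the sub-blocks of the ends of the second.
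The new ends are then independent and uniform in their sub-blocks, as required.

At level $j_*=\lceil q/\log_2Z\rceil$ the blocks are singletons, and $4^{j_*}\le Z$.
Build a $(j_*,\psi,Z^2)$-bundle for each of the $q$ bit flips $\psi$.
This gives an overlay walk for every directed hypercube edge, made of $2^{j_*}$ lazy walks.
In total, $q4^{j_*}Z^2\le wZ^3$ lazy walks start at each address, and none is used twice.
By double stochasticity and a Chernoff bound, every overlay edge is used at most $Z^4$ times.

\emph{Step 3: avoiding fake edges.}
Call a hypercube edge \emph{faulty} if its walk has a fake edge.
There are at most $Z^4\nu$ faulty edges.
For each ordered pair of addresses, consider the hypercube path that corrects the bits from left to right.
Every directed edge lies on $n/2$ of these $n^2$ paths, so at most $nZ^4\nu/2$ paths contain a faulty edge.

Call an address \emph{good} if at most $n/4$ such faulty paths start there and at most $n/4$ end there.
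All but at most $4Z^4\nu$ addresses are good.
The core computes these numbers by recursion over the $q$ bits.

Each terminal with a good address selects one and becomes a host.
Distribute the processors of a new hypercube among the hosts, one or two each.
For each directed edge of the new hypercube, with selected addresses $x$ and $y$, draw $Z$ uniform addresses $z$, as in \cite{valiant}.
With probability at least $1/2$, neither the path from $x$ to $z$ nor the path from $z$ to $y$ is faulty.
We keep the first such draw, which exists except with negligible probability.

All draws together use an edge of the first hypercube at most $2wZ$ times in expectation, and at most $Z^2$ times by a Chernoff bound.
Thus each new route is a concatenation of at most $2wZ^2$ paths accepted in Step 1, and each of those is used at most $Z^6$ times.
This proves (iii).
Finally, the old core sends each new host its indices and routes.
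\end{IEEEproof}

We can now state the guarantee for one pair of guesses.

\begin{theorem}\label{th:phases}
Except with negligible probability, the following holds.
Alg.~\ref{alg:main} takes $\tO(h^2)$ phases of $\tO(Ch^3)$ words, and outputs return routes of length $\tO(h)$ and load $\tO(Ch^2)$.
If $E_0$ is $(C,h)$-returnable, every link of $E_0$ receives a route.
\end{theorem}

Two nodes are \emph{$\ell$-close} in $H$ if both belong to $H$ and each reaches the other within $\ell$ hops.
For a run of \textsc{Grow}$(s)$, let $P$ be the set of active terminals that are $4wr$-close to $s$.
There are at most $w$ stages.
An attached terminal is within $4r$ hops from a host, and within $4r$ hops to a host.
Hence all attached terminals lie in $P$.

Under \eqref{eq:inv} we have $|P|\le M$.
Excluding a negligible event, the sample of stage $m$ has at most $2m$ members in $P$.
Each call of \textsc{Paths} in this stage then accepts at most $2m$ paths, so the set $Y$ that it saturates satisfies
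\begin{equation}\label{eq:sat}
|Y|\le\frac{2mR_0}{K}=\frac{2m}{CZ^{20}} .
\end{equation}

\begin{IEEEproof}[Proof of Theorem~\ref{th:phases}]
Lemma~\ref{lem:inv} below shows that \eqref{eq:inv} holds at every scale, including $i=k$.
By a Chernoff bound, a node then hears at most $2pM=8Z^2$ seeds or centers at a time.
It relays fewer than $Z^8$ of the final floods.
All loops of Algs.~\ref{alg:main} and~\ref{alg:grow} have $\tO(1)$ iterations.
The bounds on phases, words, length and load now follow from Propositions~\ref{prop:paths} and~\ref{prop:rebuild}.
They do not compound over the stages, by Proposition~\ref{prop:rebuild}(iii).

Suppose that $E_0$ is $(C,h)$-returnable, and that a pass starts with $U$ unresolved terminals.
A terminal whose reference cycle survives in $H$ is resolved by the end of the pass.
A cycle can be destroyed in two ways.

First, one of its nodes may be saturated.
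A stage makes $2Z+1$ calls, so by \eqref{eq:sat} a run of \textsc{Grow} saturates at most $12M/(CZ^{19})$ nodes.
An iteration has at most $4Z^2U/M$ seeds in expectation.
The expected number of nodes removed in the pass is thus at most
\[
wZ^{15}\cdot\frac{4Z^2U}{M}\cdot\frac{12M}{CZ^{19}}\le\frac{U}{8C}.
\]
Each of them lies on at most $C$ reference cycles.

Second, the cycle may be split.
The distances from a center to the nodes of an intact cycle differ by less than $g$.
Hence the center splits the cycle with probability at most $g/r$.
It can do so only if it reaches the cycle's terminal within $2r+g\le R_i$ hops, which leaves at most $M$ candidates.
The probability of a split at one scale is therefore at most $Mpg/r\le4/Z$.
Over all scales it is at most $1/8$.

Outside the negligible events, a pass thus leaves at most $U/4$ unresolved terminals in expectation.
After $w^2$ passes, the probability that any remain is negligible.
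\end{IEEEproof}

It remains to establish the invariant.
We say that a node set $Y$ \emph{separates} two terminals \emph{at range $\ell$} if they are $\ell$-close in $H$, but not in $H-Y$.
The next lemma shows that a run of \textsc{Grow} makes progress on the whole population, even if it gets stuck on a small sample.

\begin{lemma}\label{lem:grow}
Assume \eqref{eq:inv}, and let $\delta=Z^{-7}$.
Before a run of \textsc{Grow}$(s)$, fix a set $Q\ni s$ of at least $M/(4Z)$ active terminals that are pairwise $4r$-close.
Except with negligible probability, one of the following holds:
\begin{enumerate}[(i)]
\item The run resolves at least $M/(6Z)$ members of $Q$.
\item For some $\ell\in\{4r,8wr\}$, the nodes saturated by one call separate at least $\delta^2M^2/4$ ordered pairs of $P$ at range $\ell$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
For $t\in P$, let $S(Y,\ell,t)$ be the set of members of $P$ that $Y$ separates from $t$ at range $\ell$.
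Let $S(Y,\ell)$ be the set of $t\in P$ with $|S(Y,\ell,t)|\ge\delta M/2$.
For fixed $Y$, these sets do not depend on the samples, because $H$ does not change during the run.
Call a set \emph{$m$-large} if it contains at least $\delta m$ members of the sample of stage $m$.

A fixed set with fewer than $\delta M/2$ members is $m$-large with probability at most $e^{-\delta m/6}$.
Since $m\ge Z^8$, there are only $2^{O(wm/Z^8)}$ sets of the two kinds above with $|Y|\le m/Z^8$.
Excluding a negligible event, each of them that is $m$-large has at least $\delta M/2$ members, for every stage $m$.

This yields the following test.
Let $Y$ be the set saturated by a call of stage $m$.
Let $A\subseteq P$ be $m$-large, and let $A'\subseteq P$ be $m$-large or $(m/2)$-large.
\emph{If $Y$ separates all pairs in $A\times A'$ at range $\ell$, then (ii) holds.}
Indeed, $|Y|\le m/(2Z^8)$ by \eqref{eq:sat}.
For $t\in A$, the set $S(Y,\ell,t)$ contains $A'$, so it has at least $\delta M/2$ members.
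Thus $S(Y,\ell)$ contains $A$, and it too has at least $\delta M/2$ members.

Suppose that (ii) fails.
We show by induction that the core built in stage $m$ has at least $m/(6Z)$ hosts in $Q$.
By a Chernoff bound, the sample has at least $m/(5Z)$ members in $Q$.
Note that every walk of at most $8wr$ hops from a member of $P$ stays in the territory.

Consider the attach step, with saturated set $Y$.
Let $A$ be the set of sampled members of $Q$ that remain unattached.
Let $A'$ be the set of hosts in $Q$ that retain a live entry and a live exit.
If $t\in A$ and $t'\in A'$ were $4r$-close in $H-Y$, the round trip from $t'$ through $t$, padded with pauses, would give a live path.
By Proposition~\ref{prop:paths}, $Y$ therefore separates all pairs in $A\times A'$ at range $4r$.

In the first stage, at most $2Z^8$ paths are accepted.
Then $Y=\emptyset$ and $A'=\{s\}$, which forces $A=\emptyset$.
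In a later stage, at most $4m/Z^9$ hosts lose all their entries or all their exits.
By induction, $|A'|\ge m/(12Z)-4m/Z^9$, so $A'$ is $(m/2)$-large.
The test gives $|A|<\delta m$.

Now consider a call in the rebuild step.
All attached terminals are pairwise $8wr$-close through $s$.
No live path remains, so the saturated set separates the holders of unused entries from the holders of unused exits at range $8wr$.
If at least $2\delta m$ entries were unused, both sets of holders would be $m$-large, and the test would give (ii).
Hence $\nu\le4Z\delta m$.
By Proposition~\ref{prop:rebuild}, at most $16m/Z^2$ attached terminals fail to become hosts.
The number of new hosts in $Q$ is at least
\[
\frac m{5Z}-\frac m{Z^7}-\frac{16m}{Z^2}\ge\frac m{6Z}.
\]
This completes the induction, and the stage $m=M$ gives (i).
\end{IEEEproof}

\begin{lemma}\label{lem:inv}
Except with negligible probability, \eqref{eq:inv} holds throughout scale $i$ for each $i<k$, and holds for $i=k$ before the final floods.
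\end{lemma}
\begin{IEEEproof}
The case $i=0$ is trivial.
Within a pass, distances only grow and active terminals only disappear, so the invariant persists once it holds.
Assume it for $i<k$, and put $\theta=M/(4Z)$, so that $p=Z/\theta$.
For an active terminal $z$, let $Q(z)$ be the set of active terminals that are $2r$-close to $z$.

We first show that $|Q(z)|<\theta$ for every $z$ that is active after the $Z^{15}$ iterations.
Otherwise $|Q(z)|\ge\theta$ in all iterations.
In each of them, $Q(z)$ contains a seed except with probability $e^{-Z}$, and Lemma~\ref{lem:grow} applies with $Q=Q(z)$.

Let $X_z$ be the set of active terminals that reach $z$ within $R_i$ hops at the start of the scale.
Then $|X_z|\le M$, and $X_z$ contains the set $P$ of every such run, since $4wr+2r\le R_i$.
Outcome (i) can therefore occur at most $6Z$ times.
Saturated nodes are removed, so an ordered pair in $X_z$ is separated in at most one iteration at each of the two ranges.
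Outcome (ii) can therefore occur at most $8/\delta^2=8Z^{14}$ times.
This is a contradiction, because $6Z+8Z^{14}<Z^{15}$.

We now analyze the split, measuring distances just before it.
Fix a node $x$, and let $I$ be the set of active terminals that reach $x$ within $r$ hops.
Call $(s,t)\in I\times I$ \emph{far} if $s$ does not reach $t$ within $2r$ hops.
Let $I'$ consist of the $t\in I$ for which fewer than $\theta$ pairs $(s,t)$ are far.

If $t\in I\setminus I'$, then, except with probability $e^{-Z}$, some center $s\in I$ makes $(s,t)$ far.
The flood of $s$ reaches $x$ but not $t$.
After the split, $t$ cannot reach $x$ at all.

If $I'$ is nonempty, it contains fewer than $\theta|I'|$ far pairs.
Some $z\in I'$ is in fewer than $2\theta$ of them, so $|I'|-2\theta<|Q(z)|<\theta$.
Thus $|I'|<3\theta\le M_{i+1}$.
Since $r=R_{i+1}$, this is \eqref{eq:inv} for $i+1$.
\end{IEEEproof}

\subsection{Case with delays}
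The protocols of Definition~\ref{def:handshake} need not use routes.
The next proposition shows that a fast protocol of any kind implies good routes.
It combines region growing \cite{leighton} with the acyclic-subgraph bound from index coding \cite{index}.

\begin{proposition}\label{prop:coding}
The set $E$ is $(C,h)$-returnable with $h=4w^2(\ts+1)$ and $C=O(w^5\ts^3)$.
\end{proposition}
\begin{IEEEproof}
Run an optimal protocol on independent uniform messages.
Each node broadcasts $a=w\ts$ bits.
We use the following counting fact.
Suppose that, whenever the protocol succeeds, the messages on a set $I$ of links are determined by the randomness, the other messages, and $b$ further bits.
Then $2^b\ge\frac23 2^{|I|}$, and so $|I|\le b$.
Applied to the broadcasts of one node, this bounds in-degrees by $a$.
Applied to everything that one node hears, it bounds out-degrees by $a^2$.

Fix $Y\subseteq V$.
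Let $E_Y$ be the set of links of $G-Y$ that have no return route of length at most $h$ in $G-Y$.
Define a digraph on $E_Y$, with an arc from $(u',v')$ to $(u,v)$ if $v'$ reaches $u$ within $\ts$ hops in $G-Y$.
It has no cycle of length at most $4w^2$, including loops, because such a cycle would give a return route of length at most $h$.

We claim that at least half of its vertices induce an acyclic subgraph.
In a piece with $n\ge2$ vertices, pick any vertex.
Its out-ball and in-ball of radius $2w^2$ share only that vertex, so one of them has at most $\lceil n/2\rceil$ vertices.
Since $(1+\frac1{2w})^{2w^2}\ge2^w$, some ball of smaller radius in that direction has a next layer of at most $1/(2w)$ times its size.
Delete this layer and charge it to the ball.
No cycle meets both the ball and the rest, so we recurse on the two separately.
A vertex lies in a charged ball at most $w$ times, which proves the claim.

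Let $I\subseteq E_Y$ be the acyclic set.
Given the randomness and the broadcasts of $Y$, the output of $u\notin Y$ depends only on the messages held by nodes that reach $u$ within $\ts$ hops in $G-Y$.
The messages on $I$ can thus be decoded in topological order from the other messages.
The counting fact gives $|E_Y|\le2|I|\le2a|Y|$.
Including the links that touch $Y$, at most $4a^2|Y|$ links lack a return route of length at most $h$ that avoids $Y$.

Finally, suppose that $U$ links still need routes.
Assign simple routes of length at most $h$ greedily, avoiding the set $Y$ of nodes that already lie on $8a^2(h+1)$ routes of this sweep.
We always have $|Y|\le U/(8a^2)$, so the sweep leaves at most $U/2$ links.
After $w+1$ sweeps all links have routes, with load at most $8a^2(h+1)(w+1)$.
\end{IEEEproof}

Our main result follows.

\begin{theorem}\label{th:main}
Let $G$ be any strongly connected directed graph, with arbitrary delays of at most $B$ rounds.
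With probability at least $1-1/N$, DT-HS finds a return route for every link and completes a handshake of one-word messages within
\begin{equation}\label{eq:main}
\left(\ts^2B+\ts^8\right)2^{O(\sqrt{\log N\log\log N})}
\end{equation}
rounds.
If $E$ is $(C,h)$-returnable, the bound $\tO(h^2B+Ch^5)$ also holds.
Every further handshake obeys the same bounds.
The nodes need not know $\ts$, $B$, $C$ or $h$.
\end{theorem}
\begin{IEEEproof}
Take $E_0=E$.
Every instance performs handshakes along the routes that it has found.
Consider the instance whose guesses are $C$ and $h$, rounded up to powers of two.
By Theorem~\ref{th:phases}, it finds all routes in $\tO(h^2)$ phases of $\tO(Ch^3)$ words.
A handshake takes $\tO(h)$ more such phases.
By Section~\ref{sec:delays}, this amounts to $\tO(h^2B+Ch^5)$ rounds.
Proposition~\ref{prop:coding} then gives \eqref{eq:main}.
\end{IEEEproof}

Every handshake algorithm with $O(\log N)$-bit messages needs $\Omega(\ts)$ rounds on $G$.
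Thus, for $B=N^{o(1)}$, DT-HS takes $N^{o(1)}$ rounds on exactly those families of graphs on which any algorithm can.

\subsection{Convergence rate}
As in \cite{dtgo}, we now let each link have a fixed delay.
Let $\Delta$ be the diameter of $G$ when the length of a link is its delay.
After the warm-up, a message may carry one vector in $\R^d$.

\begin{assumption}\label{ass:f}
The function $f$ in \eqref{eq:objective} is $L$-smooth, and $F_0\coloneqq f(x(0))-\inf f$ is finite.
In each round, Node $n$ can draw one unbiased stochastic gradient of $f_n$, with variance at most $\sigma_n^2$, independently of all other draws.
We write $\overline\sigma^2\coloneqq\frac1N\sum_n\sigma_n^2$.
\end{assumption}

\begin{theorem}\label{th:sgd}
With probability at least $1-1/N$, a warm-up with $O(\log N)$-bit messages terminates within $\tO(\Delta(\ts^2B+\ts^8))$ rounds, after which exact averages take $2\Delta$ rounds.
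Under Assumption~\ref{ass:f}, any $T\ge3\Delta$ further rounds produce $J=\lfloor T/(3\Delta)\rfloor$ iterates that, for a suitable constant stepsize, satisfy
\[
\frac1J\sum_{j=0}^{J-1}\mathbb E\norm{\nabla f(x(j))}^2
=O\left(\sqrt{\frac{LF_0\overline\sigma^2}{NT}}+\frac{LF_0\Delta}{T}\right).
\]
\end{theorem}
\begin{IEEEproof}
In each instance of DT-HS, the links with return routes form a two-way network, and one of its rounds takes $\tO(h)$ phases.
Each connected component elects its smallest identifier as leader and builds a breadth-first tree.
This needs no global knowledge and takes a number of two-way rounds linear in the component's diameter \cite{peleg}.
The leader then asks whether any member has an incoming link without a return route.
If none has, the component is closed under in-neighbors, so it equals $V$.
For the instance in the proof of Theorem~\ref{th:main}, this check succeeds after $O(\Delta)$ two-way rounds.

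Receivers learn the delays from the arrival times of the first broadcasts.
Shortest-delay paths have at most $\Delta$ hops.
Hence Bellman--Ford, with termination checked on the breadth-first tree, finds shortest-delay trees to and from the leader in $O(\Delta)$ further two-way rounds.
A distance has $O(\log(NB))$ bits; the extra cost is absorbed by $\tO$ if $\log_2B\le w^2$, and by the term in $B$ otherwise.
Ties are broken by identifiers, so all successful instances give the same trees.
The leader also learns $N$ and the larger delay depth $\Delta'$ of the two trees, which lies in $[\Delta/2,\Delta]$.
The warm-up ends when the first instance succeeds.

Summing along one tree and broadcasting along the other gives an exact average in $2\Delta$ rounds.
In iteration $j$, the leader broadcasts $x(j)$, every node draws $\Delta'$ gradients there, and the leader steps against their mean.
This takes at most $3\Delta$ rounds, and the mean has variance at most $\overline\sigma^2/(N\Delta')$.
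For a stepsize $\eta\le1/L$, summing the descent inequality for $L$-smooth functions yields
\[
\frac1J\sum_{j=0}^{J-1}\mathbb E\norm{\nabla f(x(j))}^2\le\frac{2F_0}{\eta J}+\frac{\eta L\overline\sigma^2}{N\Delta'}.
\]
Optimizing over $\eta\le1/L$ finishes the proof.
\end{IEEEproof}

Minibatch SGD on known trees is standard, and its rate matches the worst-case lower bounds for decentralized non-convex optimization \cite{lu,tyurin}.
The new part of Theorem~\ref{th:sgd} is the cost of finding the trees.
When $\ts$ and $B$ are $N^{o(1)}$, it is $\Delta N^{o(1)}$ rounds, while even one exact average needs $\Delta$.
Unlike the rate in \cite{dtgo}, the bound involves no Perron weights, no mixing constant and no bound on the gradients.

\section{Conclusions}
DT-HS lets nodes that know only their in-degrees make every link of a directed network two-way, under arbitrary delays.
On each graph, its cost is polynomial in the best possible cost for that graph, up to the delay bound and a factor $N^{o(1)}$.
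Whenever a network can carry feedback cheaply, decentralized optimization therefore needs neither prior knowledge of out-degrees nor messages with $N$ entries.

The guarantees are asymptotic, the hidden factors are large, and we report no simulations.
The comparison with $\ts$ concerns handshakes; on particular graphs, averaging alone may be cheaper.
It remains open whether the polynomial in \eqref{eq:main} can be made linear.

\end{document}
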